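# Exact Line Searches, Wolfe Line Searches and the Sign of the Conjugate Gradient Parameter: A Worst-Case Separation on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Yuan proved that conjugate gradient methods with weak Wolfe line searches converge whenever the ratio of $\beta_k$ to their parameter lies in a certain interval. We study how much can be gained by choosing $\beta_k$ well, for convex functions with an $L$-Lipschitz gradient of norm at most $M$ and an initial level set of radius $D$. With exact line searches and in dimension at least $N+3$, every deterministic rule with $\beta_k\geqslant0$ has worst-case error at least of order $\min\{LD^2/N,\,MD\}$ at the $N$th iterate, even if it is told the minimizer. This is the order of steepest descent. The bound also covers both hybrid methods of Dai and Yuan. It fails if Wolfe line searches are used instead, and it fails if $\beta_k$ may be an arbitrary real number. In each case a restarted method that uses the problem constants is faster: by a logarithmic factor for Lipschitz gradients, and by a power of the accuracy for Hölder gradients of exponent less than one.

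**Keywords:** unconstrained optimization, conjugate gradient method, line search, convex function, lower complexity bound

**AMS subject classification:** 65K05, 90C25, 90C60

## 1. Introduction

Dai and Yuan [2] placed their conjugate gradient method [1] in a class of globally convergent methods, and used experiments to select efficient members of that class. This paper asks how fast any choice of the parameter can be. For exact line searches and nonnegative parameters we determine the best worst-case order on smooth convex functions, and we show that each of these two restrictions has a cost.

To minimize a function $f$ on $\mathbb R^n$, the methods in question generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\geqslant2),\tag{1.1}$$

where $g_k=\nabla f(x_k)$. Write $f_k=f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The line search is *exact* if $\alpha_k$ minimizes $f(x_k+\alpha d_k)$. It is a *weak Wolfe* line search if, for fixed $0<\delta<\sigma<1$,

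$$f_k-f_{k+1}\geqslant-\delta\alpha_kg_k^{\mathrm T}d_k,\qquad g_{k+1}^{\mathrm T}d_k\geqslant\sigma g_k^{\mathrm T}d_k.\tag{1.2}$$

The Dai–Yuan and Hestenes–Stiefel parameters are

$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^{\mathrm T}y_{k-1}},\qquad\beta_k^{HS}=\frac{g_k^{\mathrm T}y_{k-1}}{d_{k-1}^{\mathrm T}y_{k-1}}.$$

The class of [2] is defined by $r_k=\beta_k/\beta_k^{DY}\in[-c,1]$, where $c=(1-\sigma)/(1+\sigma)$. It contains the hybrids

$$\beta_k=\max\{-c\beta_k^{DY},\min\{\beta_k^{HS},\beta_k^{DY}\}\},\qquad\beta_k=\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\},\tag{1.3}$$

of which the second did better in the experiments. Discarding negative parameters has been common since Powell's counterexample [14] and the analysis of Gilbert and Nocedal [5].

Slow convergence on convex functions is known for particular formulae. Nemirovsky and Yudin [11] gave examples on which classical conjugate gradient methods do no better than steepest descent. Das Gupta, Freund, Sun and Taylor [3] obtained worst-case bounds and examples for the Fletcher–Reeves and Polak–Ribière–Polyak methods with exact line searches on strongly convex functions. They considered it unlikely that inexact searches would help. Kuruzov, Dorofeev and Gasnikov [9] gave a slow example for the plane-search form of conjugate gradients. The heavy-ball method cannot attain the accelerated rate with constant [6] or predetermined [10] parameters. Karimi and Vavasis [8] attain that rate by inserting accelerated gradient steps, which lie outside (1.1). To our knowledge, the best published lower bound for arbitrary adaptive rules in (1.1) is the general one of order $N^{-2}$ for first-order methods [11].

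We treat all deterministic rules that satisfy the sign condition

$$\beta_k\geqslant0\quad\text{whenever}\quad g_k^{\mathrm T}y_{k-1}\geqslant0.\tag{1.4}$$

This includes every nonnegative rule, with any restart strategy and no upper bound on $r_k$. With exact line searches it also includes the Hestenes–Stiefel and Polak–Ribière–Polyak methods and both hybrids (1.3).

Table 1 summarizes the results. Here $D$ is the radius of the initial level set about a minimizer, $K=LD^2/\varepsilon$ and $K_\nu=HD^{1+\nu}/\varepsilon$.

*Table 1. Worst-case number of iterations to reach a small error $\varepsilon$ in $f$, for the best deterministic rule of each kind, over convex functions in all dimensions.*

| | $L$-Lipschitz gradient | Hölder gradient (constant $H$, exponent $\nu$) | Gradient norm at most $M$ |
|---|---|---|---|
| Exact search, (1.4) | $\Theta(K)$ | $\Theta(K_\nu^{1/\nu})$ | unbounded |
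| Weak Wolfe search, $r_k\in\{0,1\}$ | $O(K/\log K)$ | $O(K_\nu^{2/(1+\nu)})$ | $O(M^2D^2/\varepsilon^2)$ |
| Exact search, $r_k\leqslant1$ | $O(K/\log K)$ | $O(K_\nu^{2/(1+\nu)})$ | $O(M^2D^2/\varepsilon^2)$ |

The lower bound, which is the main result, is proved in section 2. Section 3 shows that its order is exact. The last two rows are established in section 4, and the final section discusses what remains open.

## 2. Methods satisfying the sign condition (1.4)

We work with the following objective functions.

**Assumption 2.1.** The function $f$ is convex and continuously differentiable on $\mathbb R^n$, and it has a minimizer $x^*$ such that $\|x-x^*\|\leqslant D$ whenever $f(x)\leqslant f(x_1)$.

Put $f^*=f(x^*)$. We also use the following conditions, each required for all $x,x'\in\mathbb R^n$, with $0<\nu\leqslant1$:

$$\|\nabla f(x)-\nabla f(x')\|\leqslant L\|x-x'\|,\tag{2.1}$$

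$$\|\nabla f(x)\|\leqslant M,\tag{2.2}$$

$$\|\nabla f(x)-\nabla f(x')\|\leqslant H\|x-x'\|^\nu.\tag{2.3}$$

A *rule* is a deterministic map from the data $(x_i,f_i,g_i)_{i\leqslant k}$ to $\beta_k$. It need not be continuous. It may depend on $n$, on the number of iterations, on the constants above, and on $x^*$ and $f^*$.

Fix $N$ and a rule satisfying (1.4). As in the resisting oracle technique of [11], we produce the data in response to the rule and find $f$ afterwards. The minimizer will be the origin.

The iterations are grouped into *stages*. During a stage the iterates barely move, while new gradients turn the search direction until it is almost orthogonal to its direction on arrival. One long step, along which $f$ hardly decreases, then begins the next stage. A small radial term in the gradients keeps all iterates near a sphere.

### 2.1. Construction of the iterates

Let $\rho$ be a sufficiently large absolute constant, and put

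$$\tau=\frac1{100},\qquad\omega=\frac{\tau^2}{80\rho^2},\qquad\lambda=\frac{\omega}{12N}.$$

In this section the constants in $O(\cdot)$ are absolute, and $o(1)$ stands for $O(\rho^{-1/2})$.

All gradients will be unit vectors with $g_k^{\mathrm T}d_{k-1}=0$. Hence $g_k^{\mathrm T}y_{k-1}\geqslant0$, and the rule returns $\beta_k\geqslant0$. The unit directions $v_k=d_k/\|d_k\|$ therefore satisfy

$$v_k=a_kv_{k-1}-b_kg_k,\qquad a_k\geqslant0,\quad b_k>0,\quad a_k^2+b_k^2=1.\tag{2.4}$$

Take orthonormal vectors $e_{-2},\ldots,e_N$. Set $z_0=e_{-2}$, $z_1=v_0=e_{-1}$ and $x_1=X_1=\rho e_0$. Then (2.4) holds for $k=1$ with $a_1=0$, $b_1=1$.

Stage $m$ begins at an index $p$, with a point $X_m$ and with $z_m=v_{p-1}$. Stage 1 begins at $p=1$. Define $s_m=z_m^{\mathrm T}X_m$ and

$$(\kappa_m,\kappa_m')=\begin{cases}(5,\,5)&\text{if }\|X_m\|>\rho,\\ \big(\tau\max\{\tfrac34-s_m,\tfrac18\},\ \tfrac\tau8\big)&\text{otherwise},\end{cases}$$

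$$A_m=\tau z_m+\kappa_m\rho^{-2}X_m,\qquad B_m=(I-z_mz_m^{\mathrm T})\big(\rho^{-1/2}z_{m-1}+\kappa_m'\rho^{-2}X_m\big).\tag{2.5}$$

The first gradient of the stage is

$$g_p=B_m+(1-\|B_m\|^2)^{1/2}e_p,$$

which is orthogonal to $v_{p-1}$. For $k=p,p+1,\ldots$ the rule supplies $v_k$. We call $k$ *final* if

$$z_m^{\mathrm T}v_k\leqslant4\tau\quad\text{and}\quad b_k\geqslant\frac{\tau}{2N}.\tag{2.6}$$

In that case stage $m+1$ begins at $k+1$, with $z_{m+1}=v_k$ and $X_{m+1}=X_m+z_{m+1}$. Otherwise the stage continues with

$$g_{k+1}=\mu_kg_k+(1-\mu_k)A_m+\chi_ke_{k+1},\qquad\mu_k=\frac{A_m^{\mathrm T}v_k}{A_m^{\mathrm T}v_k+b_k},\tag{2.7}$$

where $\chi_k\geqslant0$ makes $\|g_{k+1}\|=1$. Since $g_k^{\mathrm T}v_k=-b_k$, we have $g_{k+1}^{\mathrm T}v_k=0$.

Finally, let $f_1=\tau/20$ and

$$x_{k+1}=x_k+\ell_kv_k,\qquad f_{k+1}=f_k-\tfrac12\omega\lambda\bar b_k,\qquad(\ell_k,\bar b_k)=\begin{cases}(1,1)&\text{if $k$ is final},\\(\lambda,b_k)&\text{otherwise}.\end{cases}\tag{2.8}$$

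The construction stops once $x_N,f_N,g_N$ are defined. Statements about $v_k$ refer to $k<N$.

We shall prove by induction that

$$-600\leqslant s_m\leqslant2,\qquad\rho^2-4\cdot10^6\leqslant\|X_m\|^2\leqslant\rho^2+3,\qquad s_m>\tfrac12\ \text{ if }\|X_m\|>\rho.\tag{2.9}$$

Suppose that this holds for stages $1,\ldots,m$. Then $\kappa_m,\kappa_m'\in[\tau/8,7]$. Also $z_{m-1}^{\mathrm T}X_m=O(1)$, because it equals $0$ for $m=1$ and $s_{m-1}+z_{m-1}^{\mathrm T}z_m$ otherwise. With $\gamma_m=\tau s_m+\kappa_m\geqslant3\tau/4$, it follows that

$$A_m=\tau z_m+o(1),\quad B_m=o(1),\quad X_m^{\mathrm T}A_m=\gamma_m+o(1),\quad X_m^{\mathrm T}B_m=\kappa_m'+o(1).\tag{2.10}$$

Within stage $m$, the symbol $\equiv$ means equality up to a combination of the vectors $e_k$ with $k$ in that stage. Such combinations are orthogonal to $X_m,z_m,A_m,B_m$ and to all earlier gradients, directions and points.

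**Lemma 2.2.** *Suppose that (2.9) holds for stages $1,\ldots,m$. Then stage $m$ is well defined, and its indices $j,k$ have the following properties.*

(a) *$g_k\equiv\pi_kB_m+(1-\pi_k)A_m$ with $\pi_k\in[0,1]$. Moreover $0\leqslant z_m^{\mathrm T}g_k\leqslant2\tau$ and $X_m^{\mathrm T}g_k\geqslant\tau/10$.*

(b) *$z_m^{\mathrm T}v_k\geqslant3\tau$ if $k$ is not final, and $-2\tau\leqslant z_m^{\mathrm T}v_k\leqslant4\tau$ if $k$ is final.*

(c) *$v_k\equiv\theta z_m-WB_m-\Lambda A_m$, where $\theta\in[0,1]$, $W\in[0,2]$, $\Lambda\in[0,103]$ and $W+\Lambda\geqslant b_k$. If $k$ is final, then $W+\Lambda\geqslant1/2$.*

(d) *$g_j^{\mathrm T}v_k\leqslant-\omega b_k$ for $j\leqslant k$. For $j<k$, we have $g_k^{\mathrm T}v_j\geqslant0$ and $\|g_j-g_k\|^2\leqslant\tau^{-2}\sum_{l=j}^{k-1}b_l$.*

*Proof.* We omit the subscript $m$. Let $k$ be not final, and let $i\in[p-1,k]$ be the last index with $z^{\mathrm T}v_i>4\tau$. For $i<l\leqslant k$, (2.6) gives $b_l<\tau/(2N)$, and (2.4) gives $\|v_l-v_{l-1}\|\leqslant2b_l$. Hence $z^{\mathrm T}v_k\geqslant3\tau$, and by (2.10),

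$$A^{\mathrm T}v_k\geqslant2\tau^2.\tag{2.11}$$

Thus $\mu_k\in(0,1)$, and $\chi_k$ exists because $\|A\|<1$.

For $j\leqslant k$ put $\pi_{jk}=\mu_j\cdots\mu_{k-1}$. By (2.7),

$$g_k-\pi_{jk}g_j-(1-\pi_{jk})A\in\operatorname{span}\{e_{j+1},\ldots,e_k\}.\tag{2.12}$$

Taking $j=p$ and using (2.10) and $z^{\mathrm T}B=0$, we obtain (a) with $\pi_k=\pi_{pk}$. If $k$ is final, then $z^{\mathrm T}v_k\geqslant-b_kz^{\mathrm T}g_k\geqslant-2\tau$. This completes (b).

By (2.4), $v_k=\theta z-\sum_{i=p}^kw_ig_i$, with $\theta\in[0,1]$, $w_i\geqslant0$ and $w_k=b_k$. Put $W=\sum w_i\pi_i$ and $\Lambda=\sum w_i(1-\pi_i)$. Taking inner products with $e_p$ and $z$ gives

$$W(1-\|B\|^2)^{1/2}=-e_p^{\mathrm T}v_k\leqslant1,\qquad\Lambda\,z^{\mathrm T}A=\theta-z^{\mathrm T}v_k\leqslant1+2\tau.\tag{2.13}$$

Further, $W+\Lambda=\sum w_i$ is at least the norm of the component of $v_k$ orthogonal to $z$. That norm exceeds $1/2$ if $k$ is final. This proves (c).

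By (a), $A^{\mathrm T}g_j\geqslant(\tau/8)\rho^{-2}(\tau/10)=\omega$. Then (2.12) gives $g_j^{\mathrm T}g_k\geqslant\max\{\omega,\pi_{jk}\}$. Starting from $g_j^{\mathrm T}v_{j-1}=0$, induction in (2.4) yields $g_j^{\mathrm T}v_k\leqslant-\omega b_k$. For $j<k$, (2.12) with $j+1$ in place of $j$ gives

$$g_k^{\mathrm T}v_j=(1-\pi_{j+1,k})A^{\mathrm T}v_j\geqslant0.$$

Lastly, $\|g_j-g_k\|^2\leqslant2(1-\pi_{jk})\leqslant2\sum_{l=j}^{k-1}(1-\mu_l)$, and $1-\mu_l\leqslant b_l/(2\tau^2)$ by (2.11). □

Apply (c) at the final index of stage $m$ and substitute (2.5). This gives

$$z_{m+1}\equiv\xi_mz_m-\xi_m'z_{m-1}-t_m\rho^{-2}X_m,\tag{2.14}$$

where, by (2.13),

$$\xi_m=z_m^{\mathrm T}z_{m+1}+o(1),\quad|\xi_m|\leqslant\tfrac1{20},\quad0\leqslant\xi_m'=o(1),\quad\tfrac\tau{16}\leqslant t_m=\Lambda\kappa_m+W\kappa_m'=O(1).\tag{2.15}$$

**Lemma 2.3.** *Relation (2.9) holds at every stage.*

*Proof.* It holds for $m=1$, where $s_1=0$ and $\|X_1\|=\rho$. Assume it up to stage $m$. We have

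$$\|X_{m+1}\|^2=\|X_m\|^2+2s_{m+1}-1.\tag{2.16}$$

Since $s_{m+1}=1+z_{m+1}^{\mathrm T}X_m$, relation (2.14) and lemma 2.2(c) give, respectively,

$$s_{m+1}=1+(z_m^{\mathrm T}z_{m+1})s_m-t_m+o(1),\tag{2.17}$$

$$s_{m+1}=1+\theta s_m-\Lambda\gamma_m-W\kappa_m'+o(1).\tag{2.18}$$

If $\|X_m\|>\rho$, then $s_m\in(1/2,2]$ and $t_m\in[5/2,525]$. By (2.17), $-600\leqslant s_{m+1}\leqslant-1$, so $\|X_{m+1}\|\leqslant\rho$.

Now let $\|X_m\|\leqslant\rho$. We use (2.17) when $s_m\geqslant0$ and (2.18) when $s_m<0$. In both cases $s_{m+1}\leqslant2$. Up to $o(1)$, lower bounds for $s_{m+1}$ are

$$\begin{aligned}&1-0.04-1.03/8-0.0025&&\text{if }s_m\geqslant5/8,\\&1-0.0125-1.03\,(3/4-s_m)-0.0025&&\text{if }0\leqslant s_m<5/8,\\&1+s_m-1.03\cdot3/4-0.0025&&\text{if }s_m<0.\end{aligned}$$

Therefore

$$s_{m+1}\geqslant\min\{s_m+\tfrac15,\tfrac45\}.\tag{2.19}$$

By (2.16), $\|X_{m+1}\|^2\leqslant\rho^2+3$, and $\|X_{m+1}\|>\rho$ forces $s_{m+1}>1/2$.

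It remains to bound the radius from below. Let $i\leqslant m$ be the last stage with $\|X_i\|\geqslant\rho$. We have $s_{i+1}\geqslant-600$, and (2.19) applies afterwards. So at most $3003$ of the increments (2.16) after stage $i$ are negative, and each is at least $-1201$. Their sum exceeds $-4\cdot10^6$. □

### 2.2. Compatibility with a convex function

We first compare stages that are not adjacent.

**Lemma 2.4.** *Let $j$ belong to stage $i$ and $k$ to stage $m\geqslant i+2$. Then*

$$g_j^{\mathrm T}(X_i-X_m)\geqslant\omega/4,\qquad g_k^{\mathrm T}(X_m-X_i)\geqslant\omega/4.\tag{2.20}$$

*Proof.* Fix $i$ and let $m$ vary. For the first inequality, define

$$P_m=g_j^{\mathrm T}X_m,\quad Z_m=g_j^{\mathrm T}z_m,\quad R_m=\tfrac12|Z_m|+\tfrac14|Z_{m-1}|,\quad Q_m=P_m+R_m.$$

The function $\phi(t)=t+|t|/2$ is increasing and subadditive. For $m\geqslant i+1$ we have

$$Q_{m+1}=P_m+\phi(Z_{m+1})+\tfrac14|Z_m|,\qquad Z_{m+1}=\xi_mZ_m-\xi_m'Z_{m-1}-t_m\rho^{-2}P_m.\tag{2.21}$$

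Lemma 2.2 gives $P_i\geqslant\tau/10$, $Z_i\geqslant0$ and $Z_{i+1}<0$. Hence $P_{i+1}=P_i-|Z_{i+1}|$ and

$$Z_{i+2}\leqslant\tf1{10}|Z_{i+1}|-t_{i+1}\rho^{-2}P_i.$$

It follows that

$$Q_{i+2}\leqslant P_i-\tfrac12t_{i+1}\rho^{-2}P_i\leqslant P_i-\omega/4.$$

For $m\geqslant i+2$, write $P_m+\phi(-t_m\rho^{-2}P_m)=h_mP_m$ with $h_m\in[2/3,1]$. By (2.15) and (2.21),

$$Q_{m+1}\leqslant h_mP_m+\tfrac23R_m\leqslant h_mQ_m\leqslant\max\{Q_m,0\}.$$

Thus $P_m\leqslant\max\{Q_{i+2},0\}\leqslant P_i-\omega/4$, as required.

For the second inequality, define for $m\geqslant i$

$$U_m=X_m-X_i,\quad u_m=\rho^{-2}X_m^{\mathrm T}U_m,\quad V_m=z_m^{\mathrm T}U_m,\quad Y_m=V_m-u_ms_m.$$

Since $2\rho^2u_m=\|U_m\|^2+\|X_m\|^2-\|X_i\|^2$, lemma 2.3 implies

$$-O(\rho^{-2})\leqslant u_m\leqslant2+O(\rho^{-2}),\qquad u_{m+1}-u_m=O(\rho^{-1}).\tag{2.22}$$

We claim that

$$|Y_m-(1-u_m)|\leqslant1/8\qquad(m\geqslant i+1).\tag{2.23}$$

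Note that $Y_i=0$, and suppose that $|Y_i|,\ldots,|Y_m|\leqslant2$. Then $z_{m-1}^{\mathrm T}U_m=O(1)$, since it equals $0$ for $m=i$ and $V_{m-1}+z_{m-1}^{\mathrm T}z_m$ otherwise. So (2.14) gives

$$V_{m+1}=1+\xi_mV_m-t_mu_m+o(1),\qquad s_{m+1}=1+\xi_ms_m-t_m+o(1).$$

The terms in $t_m$ cancel in $Y_{m+1}$, which leaves

$$Y_{m+1}=1-u_{m+1}+\xi_mY_m+o(1).$$

This proves (2.23) for $m+1$, and also $|Y_{m+1}|\leqslant2$. The claim follows by induction.

From (2.22), (2.23) and $\gamma_m\geqslant3\tau/4$, we get

$$A_m^{\mathrm T}U_m=\tau Y_m+\gamma_mu_m\geqslant\tau\big(\tfrac78-\tfrac14u_m\big)-o(1)\geqslant\tau/4.$$

For $m\geqslant i+2$, (2.23) shows that $V_{m-1}$ and $V_m$ both differ from $1$ by at most $1/8+O(|u_m|)+o(1)$. As $|z_{m-1}^{\mathrm T}z_m|\leqslant4\tau$,

$$\begin{aligned}B_m^{\mathrm T}U_m&=\rho^{-1/2}\big[V_{m-1}+(z_{m-1}^{\mathrm T}z_m)(1-V_m)\big]+\kappa_m'(u_m-\rho^{-2}s_mV_m)\\&\geqslant\rho^{-1/2}\big[\tfrac34-O(|u_m|)\big]+\tfrac\tau8|u_m|-O(\rho^{-2})\ \geqslant\ \tfrac12\rho^{-1/2}.\end{aligned}$$

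Both lower bounds exceed $\omega/4$, so lemma 2.2(a) completes the proof. □

**Lemma 2.5.** *For $1\leqslant j<k\leqslant N$, put $T_{jk}=\sum_{l=j}^{k-1}\bar b_l>0$. Then*

$$g_k^{\mathrm T}(x_k-x_j)\geqslant0,\qquad g_j^{\mathrm T}(x_j-x_k)\geqslant\omega\lambda T_{jk},\qquad\|g_j-g_k\|^2\leqslant\tau^{-2}T_{jk}.\tag{2.24}$$

*Proof.* If $j$ and $k$ lie in one stage, this follows from lemma 2.2(d). Otherwise $T_{jk}\geqslant1$, and the third inequality is immediate.

Each iterate of stage $m$ is within $N\lambda=\omega/12$ of $X_m$. If the two stages are not adjacent, lemma 2.4 shows that both inner products in (2.24) are at least $\omega/4-\omega/6=N\lambda$. This suffices because $T_{jk}\leqslant N$.

Suppose now that $j$ lies in stage $m$, whose final index is $q$, and that $k$ lies in stage $m+1$. Write

$$x_k-x_j=w+z_{m+1}+w',\qquad w=\lambda\sum_{l=j}^{q-1}v_l,\qquad w'=\lambda\sum_{l=q+1}^{k-1}v_l.$$

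With $C=\rho^{-1/2}z_m+\kappa_{m+1}'\rho^{-2}X_m$, we have

$$B_{m+1}=C-(C^{\mathrm T}v_q)v_q,\qquad\rho^{1/2}C=z_m+o(1).$$

By lemma 2.2(b), $\rho^{1/2}C^{\mathrm T}v_l\geqslant3\tau-o(1)$ for $j\leqslant l<q$, and $\rho^{1/2}C^{\mathrm T}v_q\geqslant-2\tau-o(1)$. By lemma 2.2(a), $C^{\mathrm T}g_l\geqslant0$ throughout stage $m$. So (2.4) shows that $C^{\mathrm T}v_l$ is nonincreasing for $j\leqslant l\leqslant q$. Hence $|C^{\mathrm T}v_q|\leqslant C^{\mathrm T}v_l$ for $j\leqslant l<q$, and

$$B_{m+1}^{\mathrm T}(w+z_{m+1})=B_{m+1}^{\mathrm T}w\geqslant0.$$

Also $A_{m+1}^{\mathrm T}(w+z_{m+1})\geqslant\tau/2-\|w\|\geqslant0$, and $g_k^{\mathrm T}w'\geqslant0$ by lemma 2.2(d). With lemma 2.2(a), these give the first inequality.

For the second, put $Z=-g_j^{\mathrm T}z_{m+1}$. By lemma 2.2(d) and (2.6),

$$Z\geqslant\omega b_q\geqslant\omega\tau/(2N)\geqslant2\omega\lambda.$$

Since $g_j^{\mathrm T}z_m\geqslant0$ and $g_j^{\mathrm T}X_m\geqslant\tau/10$, both $g_j^{\mathrm T}A_{m+1}$ and $g_j^{\mathrm T}B_{m+1}$ are at least $\omega-2\tau Z$. For $l$ in stage $m+1$, lemma 2.2(c) then gives

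$$-g_j^{\mathrm T}v_l\geqslant(W+\Lambda)(\omega-2\tau Z)\geqslant\omega b_l-3Z.$$

Using lemma 2.2(d) for the terms of $w$, we conclude that

$$g_j^{\mathrm T}(x_j-x_k)\geqslant\omega\lambda(T_{jk}-1)+(1-3N\lambda)Z\geqslant\omega\lambda T_{jk}.\qquad\square$$

We can now prove the main result. The passage from the data to a function is standard: it combines the interpolation inequalities of [15] with smoothing by infimal convolution, as in [7]. We give it explicitly because we also need a bounded gradient and unique line minimizers.

**Theorem 2.6.** *There is an absolute constant $c_0>0$ with the following property. Let $L,M,D>0$, $N\geqslant1$ and $n\geqslant N+3$. Consider the method (1.1) with exact line searches and a deterministic rule satisfying (1.4). Then there exist $x_1\in\mathbb R^n$ and $f$ satisfying assumption 2.1, (2.1) and (2.2), with $x^*=0$ and $f^*=0$, such that each of the first $N-1$ line searches has a unique solution and*

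$$f_N-f^*\geqslant c_0\min\Big\{\frac{LD^2}{N},\ MD\Big\}.\tag{2.25}$$

*Proof.* Put $L_0=2/(\tau^2\omega\lambda)=C_0N$, where $C_0=24/(\tau\omega)^2$. By (2.8) and (2.24),

$$f_k-f_j-g_j^{\mathrm T}(x_k-x_j)>\frac{\|g_j-g_k\|^2}{2L_0}\qquad\text{for all }j\neq k.\tag{2.26}$$

By (2.8) and lemma 2.2(a),

$$f_k\geqslant\tau/40,\qquad g_k^{\mathrm T}x_k\geqslant\tau/10-\omega/12\geqslant f_k+\tau/40.\tag{2.27}$$

Let $\bar x_k=x_k-g_k/L_0$ and $\psi(y)=(1+\|y\|^2)^{1/2}-1$. For $\eta\in(0,1]$, define

$$F_k(y)=f_k-\frac1{2L_0}+g_k^{\mathrm T}(y-\bar x_k)+\eta\psi(y-\bar x_k),$$

$$F(y)=\max\{0,\ \|y\|-\rho-2,\ F_1(y),\ldots,F_N(y)\},\qquad f(x)=\min_y\Big\{F(y)+\frac{L_0}2\|x-y\|^2\Big\}.$$

At $\eta=0$, inequality (2.26) says exactly that $F_k(\bar x_k)>F_j(\bar x_k)$, and (2.27) gives $F_k(0)<0<F_k(\bar x_k)$. Also $\|\bar x_k\|\leqslant\rho+2$. We may therefore fix $\eta>0$ so small that $F(0)=0$ and $F(\bar x_k)=F_k(\bar x_k)$ for every $k$.

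The function $F$ is convex and $2$-Lipschitz. Its Moreau envelope $f$ is convex, has an $L_0$-Lipschitz gradient of norm at most $2$, and satisfies $F-2/L_0\leqslant f\leqslant F$. Moreover $f\geqslant0=f(0)$, and $f(x_k)\leqslant F(\bar x_k)+1/(2L_0)=f_k$.

Next, note the identity

$$F_k(y)+\frac{L_0}2\|x-y\|^2=f_k+g_k^{\mathrm T}(x-x_k)+\frac{L_0}2\Big\|x-y-\frac{g_k}{L_0}\Big\|^2+\eta\psi(y-\bar x_k).$$

It shows that $f(x)\geqslant f_k+g_k^{\mathrm T}(x-x_k)$, with strict inequality for $x\neq x_k$. Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Since $g_{k+1}^{\mathrm T}d_k=0$, the point $x_{k+1}$ is the unique minimizer on the $k$th search line. So the method, applied to $f$, generates the constructed iterates. Assumption 2.1 holds with radius $D_0=\rho+3$, and $f_N-f^*\geqslant\tau/40$.

Finally, put $h=\min\{M/2,\ LD/(C_0D_0N)\}$. Replace $f$ by $(hD/D_0)f(D_0x/D)$ and $x_1$ by $(D/D_0)x_1$. This scaling is known in advance and preserves (1.1) and (1.4), so the construction can be run against the correspondingly scaled rule. The scaled function has the required constants, and its error at the $N$th iterate is at least $hD\tau/(40D_0)$. □

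**Corollary 2.7.** *Let $H,D>0$, $0<\nu\leqslant1$ and $n\geqslant N+3$. For every method as in theorem 2.6, there exist $x_1$ and $f$ satisfying assumption 2.1 and (2.3) such that*

$$f_N-f^*\geqslant\tfrac12c_0HD^{1+\nu}N^{-\nu}.$$

*Proof.* Apply the theorem with $M=\tfrac12H(D/N)^\nu$ and $L=2MN/D$. Condition (2.3) follows from $\min\{Lt,2M\}\leqslant L^\nu(2M)^{1-\nu}t^\nu=Ht^\nu$. □

Taking $L=MN/D$ in theorem 2.6 gives $f_N-f^*\geqslant c_0MD$ for any $N$. This is the entry "unbounded" in table 1.

## 3. Optimality of the bound in (2.25)

The rule $\beta_k=0$ attains these lower bounds up to constant factors. We recall the classical argument. Write $\Delta_k=f_k-f^*$. Under (2.3), an exact steepest descent step gives

$$f_k-f_{k+1}\geqslant\frac{\nu}{1+\nu}H^{-1/\nu}\|g_k\|^{1+1/\nu}.\tag{3.1}$$

Assumption 2.1 gives $\|g_k\|\geqslant\Delta_k/D$. By the convexity of $t\mapsto t^{-1/\nu}$, each step therefore increases $\Delta_k^{-1/\nu}$ by at least $(HD^{1+\nu})^{-1/\nu}/(1+\nu)$. Since $\Delta_1\leqslant HD^{1+\nu}$, we obtain

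$$\Delta_N\leqslant2HD^{1+\nu}N^{-\nu}.$$

The case $\nu=1$ covers (2.1), and (2.2) gives $\Delta_N\leqslant MD$ directly. We summarize.

**Theorem 3.1.** *Let $n\geqslant N+3$, and consider deterministic rules satisfying (1.4), with exact line searches, under assumption 2.1. Up to absolute constant factors, the smallest worst-case value of $f_N-f^*$ is $\min\{LD^2/N,MD\}$ under (2.1) and (2.2), and is $HD^{1+\nu}N^{-\nu}$ under (2.3). Steepest descent attains both orders.*

## 4. Two faster methods

We now drop one hypothesis of theorem 2.6 at a time.

*Method W* uses $\beta_k=\beta_k^{DY}$ with any weak Wolfe line search.

*Method E* uses exact line searches and, for a tolerance $\varepsilon>0$,

$$\beta_k=\Big(1-\frac{\alpha_{k-1}\|g_{k-1}\|^2}{\varepsilon}\Big)\beta_k^{DY}.\tag{4.1}$$

Thus $r_k\leqslant1$, and $\beta_k$ is negative precisely after a sufficiently long step. Both methods stop if a gradient vanishes.

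The two estimates below adapt known arguments. The first follows Wolfe's conjugate subgradient method [16], using the identities of [1]. The second is the usual subgradient estimate for an auxiliary sequence, as in Nesterov and Shikhman [13] and in the exact line search method of Drori and Taylor [4].

**Lemma 4.1.** *Suppose that assumption 2.1 holds, and let $S_m=\sum_{k=1}^m\|g_k\|^{-2}$. For method W,*

$$(1-\sigma)\Delta_m\leqslant DS_m^{-1/2}+(f_1-f_m)/\delta.\tag{4.2}$$

*For method E, $\Delta_m>\varepsilon$ implies $S_m\leqslant D^2/\varepsilon^2$.*

*Proof.* For method W, put $l_0=0$ and $l_k=g_{k+1}^{\mathrm T}d_k/g_k^{\mathrm T}d_k$. By induction, $g_k^{\mathrm T}d_k=-\|g_k\|^2/(1-l_{k-1})<0$ and $l_k\leqslant\sigma$. Define

$$p_0=0,\qquad p_k=\frac{d_k}{-g_k^{\mathrm T}d_k},\qquad w_k=\frac{1-l_{k-1}}{\|g_k\|^2}.$$

Then $p_k=p_{k-1}-w_kg_k$ and $g_k^{\mathrm T}p_{k-1}=-l_{k-1}$, so that

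$$\|p_k\|^2=\|p_{k-1}\|^2+\frac{1-l_{k-1}^2}{\|g_k\|^2}\leqslant S_k.$$

Convexity and summation by parts give

$$(1-\sigma)S_m\Delta_m\leqslant\sum_{k=1}^mw_kg_k^{\mathrm T}(x_k-x^*)=-p_m^{\mathrm T}(x_m-x^*)+\sum_{k=1}^{m-1}(-\alpha_kg_k^{\mathrm T}d_k)\|p_k\|^2.$$

Now (4.2) follows from (1.2).

For method E, put $\hat x_1=x_1$ and $\hat x_{k+1}=\hat x_k-\varepsilon g_k/\|g_k\|^2$. With exact searches, $\beta_k^{DY}=\|g_k\|^2/\|g_{k-1}\|^2$. Induction using (4.1) then shows that

$$\hat x_{k+1}-x_k=\varepsilon d_k/\|g_k\|^2.$$

For $k\geqslant2$, the vector $\hat x_k-x_k$ is thus a multiple of $d_{k-1}$. Hence $g_k^{\mathrm T}(\hat x_k-x^*)=g_k^{\mathrm T}(x_k-x^*)\geqslant\Delta_k$ for all $k$, and

$$\|\hat x_{k+1}-x^*\|^2\leqslant\|\hat x_k-x^*\|^2-\varepsilon(2\Delta_k-\varepsilon)/\|g_k\|^2.$$

Summing over $k\leqslant m$ proves the assertion. □

**Theorem 4.2.** *Suppose that assumption 2.1 holds. Methods W and E, with restarts and tolerances chosen from $\varepsilon$ and the relevant problem constants, each reach $f_k-f^*\leqslant\varepsilon$ within the following numbers of iterations:*

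(a) *$O(K/\log K)$ under (2.1), if $K=LD^2/\varepsilon>2$;*

(b) *$O(M^2D^2/\varepsilon^2)$ under (2.2), if $\varepsilon<MD$;*

(c) *$O(K_\nu^{2/(1+\nu)})$ under (2.3), if $K_\nu=HD^{1+\nu}/\varepsilon>1$.*

*The implied constants depend only on $\delta$ and $\sigma$ for method W, and are absolute for method E.*

*Proof.* Put

$$\vartheta=\frac{\delta(1-\sigma)}2,\qquad S^*=\frac{4D^2}{(1-\sigma)^2\varepsilon^2},$$

where $\delta=1/4$ and $\sigma=1/2$ in the case of method E. We first assume that the initial error is at most $2\varepsilon$, and bound the length of a run in which the error stays above $\varepsilon$. In such a run $f$ decreases by less than $\varepsilon$.

The run is divided into cycles, each starting with a steepest descent step. Number the points of each cycle from $1$. For a parameter $\Gamma\in(0,\infty]$, start a new cycle at the first point $x_m$, $m\geqslant2$, at which

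$$S_m\geqslant S^*\qquad\text{or}\qquad\|g_m\|^2\geqslant m\Gamma.\tag{4.3}$$

By lemma 4.1, the first test is never met for method E. For method W, a cycle that meets it decreases $f$ by at least $\vartheta\varepsilon$. So at most $1/\vartheta$ cycles end in this way.

For (b), take $\Gamma=\infty$. Each cycle has at most $\max\{1,M^2S^*\}$ steps, which gives the bound.

For (c), inequality (3.1) shows that $\|g\|^{1+\nu}\leqslant4H\varepsilon^\nu$ at every point with error at most $2\varepsilon$. The argument for (b) therefore applies with $M=(4H\varepsilon^\nu)^{1/(1+\nu)}$.

For (a), take $\Gamma=(\log K)/(2S^*)$. In a cycle with $j\geqslant2$ steps, both tests fail at $x_2,\ldots,x_j$. Hence

$$\log\frac{j+1}2\leqslant\sum_{i=2}^j\frac1i<\Gamma S_j<\frac12\log K,$$

and so $j<2\sqrt K$. The last cycle and the cycles ended by the first test thus contain $O(\sqrt K)$ steps in total.

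Any other cycle has $m-1$ steps and is followed by a steepest descent step from a point with $\|g\|^2\geqslant m\Gamma$. With either line search, this step decreases $f$ by at least $2\vartheta\|g\|^2/L$. For the exact search this follows from (3.1), and for the Wolfe search it follows from (1.2) and $\alpha\geqslant(1-\sigma)/L$. These cycles therefore contain at most $\varepsilon L/(2\vartheta\Gamma)=O(K/\log K)$ steps.

In general the initial error is at most $\bar\Delta$, where $\bar\Delta$ is $LD^2/2$, $MD$ or $HD^{1+\nu}$, respectively. Let $J$ be the largest integer with $2^J\varepsilon<\bar\Delta$. Run the procedure with the tolerances $2^J\varepsilon,\ldots,2\varepsilon,\varepsilon$ in turn, each for one step more than its bound. In each case the sum of these bounds is within a constant factor of the last one. □

The order in (c) is that of Nesterov's universal primal gradient method [12]. It is smaller than the order $K_\nu^{1/\nu}$ forced by corollary 2.7 whenever $\nu<1$. For $\nu=1/2$, for instance, the exponents are $4/3$ and $2$.

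## 5. Conclusions and discussions

On smooth convex functions in large dimension, no deterministic method with exact line searches and the sign condition (1.4) improves on the worst-case order of steepest descent. Hybridization, restarts and parameters larger than $\beta_k^{DY}$ do not change this, and neither does knowledge of the minimizer.

The result bears on two features of the class in [2]. First, the Wolfe conditions permit a better worst-case order than exact minimization does. The restarted method W has $r_k\in\{0,1\}$ and so belongs to that class, yet its order is better than that of every method covered by theorem 2.6. The reason is the sufficient decrease condition. By (2.8), the steps of our example satisfy (1.2), and its strong form, whenever $\delta\leqslant\omega^2/(24N)$. So the constants for method W cannot stay bounded as $\delta\to0$.

Second, with exact line searches, truncating $\beta_k$ at zero has a provable cost. Applied to method E, it destroys bounds (a), (b) and, for $\nu<1$, (c) of theorem 4.2.

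These conclusions have limits. The function in theorem 2.6 depends on the rule and on $N$, and $c_0$ is very small. We make no claim about randomized rules, fixed dimension or strongly convex functions, and we have not shown that bounds (a) and (c) are best possible. Finally, (4.1) can produce $r_k<-1$. It remains open whether, for a fixed $c\in(0,1]$, some rule with $r_k\in[-c,1]$ and exact line searches has a better worst-case order than steepest descent.
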